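# Estimation of Totally Positive Tables with Unknown Row and Column Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Totally positive probability tables are the multiplicative counterpart of anti-Monge matrices. We study the estimation, from $N$ independent draws, of an $n_1\times n_2$ table that becomes totally positive of order two after unknown permutations of its rows and columns. We construct a polynomial-time estimator whose total variation risk is minimax up to a power of $\log N$, for all $N\ge n_1\ge n_2\ge2$. The table may have zeros, arbitrary margins and full rank. For $n\times n$ tables the rate is $(n/N)^{2/5}\wedge(n/\sqrt N)$ up to logarithms, the same as if the orders were known. The estimator is improper and does not output the permutations. It rests on the fact that, for totally positive tables, a clustering of the rows that is accurate in the cut norm is also accurate in the $\ell^1$-norm.

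## 1. Introduction

A nonnegative matrix $p\in\mathbb R^{n_1\times n_2}$ is *totally positive* (of order two) if
$$p_{ij}\,p_{i'j'}\ \ge\ p_{ij'}\,p_{i'j}\qquad\text{for all } i\le i',\ j\le j'. \tag{1}$$
We call $p$ a *table* if its entries sum to one. For positive entries, (1) says that $\log p$ is anti-Monge. Such tables describe families with monotone likelihood ratio [13], positively dependent ordinal variables [18] and assortative matchings [19]. They include every entropic transport plan $u_iv_je^{-C_{ij}}$ with a Monge cost $C$. The orders that make (1) true are often not observed: the rows may be workers of unknown skill, or archaeological sites of unknown age.

Hütter, Mao, Rigollet and Robeva [9] began the statistical study of Monge matrices with latent permutations. They considered additive noise and a bound on the variation $V(\theta)=\theta_{1,1}+\theta_{n_1,n_2}-\theta_{n_1,1}-\theta_{1,n_2}$. They showed that the permutations affect the minimax rate by at most a logarithm, but their efficient estimators miss that rate by a power of the dimension. In a companion paper [10], they estimated totally positive tables with known orders, with bounds that depend on the smallest entry.

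The two papers lead to a common question. Is total positivity alone, in unknown orders, enough to learn a table efficiently and at the optimal rate? We show that it is, in total variation and up to logarithms.

### 1.1 Geometric interpretation and weak regularity

The usual tools for latent permutations do not apply directly. Rescaling a row preserves (1), so row sums say nothing about the order. Diagonal tables satisfy (1), so there may be no good low-rank approximation, and $V(\log p)$ may be infinite. If $p$ is nearly uniform on $[n]^2$ and $N\ll n^{3/2}$, two given rows typically share no observed column, so they cannot be compared in isolation.

What remains is one-dimensional geometry. The normalized rows lie on a curve in $\ell^1$ along which short chords are comparable to arcs. Moreover, one test function, a step at a median, measures all distances along a unit arc, and distant arcs involve nearly disjoint sets of columns. As a result, the residual of any clustering of the rows has $\ell^1$-norm within a logarithmic factor of its cut norm. In the language of graph theory, weak regularity implies strong regularity. This helps because the empirical table has error about $\sqrt{n/N}$ in the cut norm, even when it is useless in $\ell^1$.

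### 1.2 Our contribution

Section 2 gives the minimax rate, up to logarithms, over all permuted totally positive tables. A polynomial-time estimator attains it, and the lower bound holds even when the orders are known. For $n\times n$ tables, error $\varepsilon$ thus takes about $n\varepsilon^{-5/2}\wedge n^2\varepsilon^{-2}$ draws, compared with $n^2\varepsilon^{-2}$ for unrestricted tables. The same estimator adapts to the faster rate available when $V(\log p)\le1$.

Section 3 describes the estimator. It clusters the rows and columns using the cut norm, builds two hierarchies that improve each other in $O(\log\log N)$ rounds, and thresholds the interactions between the hierarchies. All proofs are in Section 4.

### 1.3 Related work

*Total positivity.* With known orders, likelihood methods are studied in [10, 16]. Additive analogues appear in [9] and in the work of Fang, Guntuboyina and Sen [5]. Schriever [18] showed that correspondence analysis recovers the orders of a noiseless table. We know of no earlier published rate for the full class with unknown orders.

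*Latent permutation learning.* Efficient procedures have been developed for isotonic and bivariate isotonic matrices [6, 15, 17] and for bi-Lipschitz Robinson matrices [11]. Those of [17] and [11] attain optimal rates, the former up to logarithms. These models constrain first differences, which (1) leaves free. Jain and Orlitsky [12] learn low-rank tables from a nearly linear number of draws.

*Regularity and multiscale methods.* Our clustering follows the scheme of Frieze and Kannan [7]. It uses the algorithm of Alon and Naor [1] and an entropy increment in the spirit of Tao [20]. Lovász and Szegedy [14] relate regular partitions to the metric geometry of the rows. The carving of balls with exponential radii follows Bartal [2]. Building row and column trees alternately, and then thresholding in the product Haar system, was proposed by Coifman and Gavish [3, 8]; thresholding for densities goes back to [4]. What we add is the comparison of norms, and a proof that adequate trees can be learned from a sparse sample.

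**Notation.** We write $\|X\|_1$ for the entrywise $\ell^1$-norm and $X(S)$ for the sum of the entries in a set $S$. The norm $\|X\|_{\infty\to1}=\max_{\|g\|_\infty\le1}\|Xg\|_1$ is equivalent to the cut norm. For a measure $P$, let $Pg=\sum_jP(j)g(j)$. The set $[i,i')$ consists of the integers $a$ with $i\wedge i'\le a<i\vee i'$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants. A tilde marks the column version of an object defined for rows.

## 2. Minimax rates of estimation

Assume throughout that $N\ge n_1\ge n_2\ge2$. Let $\mathcal T$ be the set of tables satisfying (1). For $0\le V_0\le1$, let $\mathcal T_{V_0}$ consist of the $p\in\mathcal T$ with positive entries and $V(\log p)\le V_0$. Let $\bar{\mathcal T}$ and $\bar{\mathcal T}_{V_0}$ be the sets obtained by permuting rows and columns in all possible ways. We observe $N$ independent draws from $p$. Define
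$$\Psi=\sqrt{\frac{n_1}N}+\Big[\Big(\frac{n_1n_2}{N^2}\Big)^{1/5}\wedge\sqrt{\frac{n_1n_2}N}\,\Big],\qquad \Psi_{V_0}=\sqrt{\frac{n_1}N}+\Big[\Big(\frac{V_0}{N}\Big)^{1/3}\wedge\sqrt{\frac{n_1n_2}N}\,\Big].$$

**Theorem 1.** *There is a randomized estimator $\hat p$, computable from the sample and $(n_1,n_2)$ in time polynomial in $N$, such that*
$$\sup_{p\in\bar{\mathcal T}}\mathbb E\|\hat p-p\|_1\lesssim(\log N)^C\,\Psi .$$
*For every $V_0\in[0,1]$, the same estimator satisfies*
$$\sup_{p\in\bar{\mathcal T}_{V_0}}\mathbb E\|\hat p-p\|_1\lesssim(\log N)^C\,\Psi_{V_0}.$$

Apart from the logarithms, neither bound can be improved, even with known orders and unlimited computation.

**Theorem 2.** *For every $V_0\in[0,1]$, with infima over all estimators,*
$$\inf_{\hat q}\sup_{p\in\mathcal T}\mathbb E\|\hat q-p\|_1\gtrsim\Psi,\qquad \inf_{\hat q}\sup_{p\in\mathcal T_{V_0}}\mathbb E\|\hat q-p\|_1\gtrsim\Psi_{V_0}.$$

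Up to logarithms, $\Psi_{V_0}^2$ is the rate of [9] with noise variance $n_1n_2/N$. Our model and loss differ from theirs, and we make no claim about the Frobenius or Hellinger loss. The output $\hat p$ is a table, but it need not belong to $\bar{\mathcal T}$. The power of $\log N$ is large, and we have not tried to reduce it.

## 3. Efficient estimation

### 3.1 Batches, margins and partitions

Set
$$L=\lceil C_0\log N\rceil,\qquad m=\lfloor N/L^6\rfloor,\qquad \delta=\sqrt{Ln_1/m},\qquad \delta_0=L^{11}\delta,\qquad \eta=N^{-3}.$$
Here $C_0$ is a universal constant, chosen after all others, so that $L$ exceeds any constant we meet. If $m<Ln_1$, Theorem 1 holds for any output, so we assume $m\ge Ln_1$. We split the sample into $L^6$ batches of size $m$. A *fresh batch* $y$ is the empirical table of a batch not used before. "With high probability" means with probability at least $1-N^Ce^{-cL}$.

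The analysis allows all arbitrary choices in the algorithms, so we may assume that $p\in\mathcal T$. We may also assume that the margins $r_i=\sum_jp_{ij}$ and $\tilde r_j=\sum_ip_{ij}$ are positive. Indeed, the risk is continuous in $p$, and an empty row or column can be replaced by a vanishing multiple of a neighbor. Define
$$f_{ij}=\frac{p_{ij}}{r_i\tilde r_j},\qquad P_i(j)=\frac{p_{ij}}{r_i},\qquad d(i,i')=\tfrac12\|P_i-P_{i'}\|_1,\qquad x_i=\sum_{a<i}d(a,a+1).$$
The *length* of a set of rows is the diameter of its $x$-values.

From the first batch, compute $\hat r_i=\sum_jy_{ij}+L/m$. Let $\sigma_i$ be $\sqrt{L/(m\hat r_i)}$ rounded up to an integer power of two. It lies in $[N^{-1/2},1]$ and measures the noise in row $i$. The rows with $\sigma_i=\sigma$ form the *class* $\sigma$. There are at most $L$ classes. For a later batch $y$, put $\hat P_i(j)=y_{ij}/\hat r_i$.

Let $\mathcal A$ be a partition of the rows. For $i,i'$ in a common cell $I$, set
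$$A_{ii'}=\frac{r_i}{r(I)},\qquad B_{ii'}=\frac{\hat r_i}{\hat r(I)},\qquad \gamma(i,i')=\frac{r_ir_{i'}}{r(I)},$$
and set all three to zero otherwise. Thus $A$ averages the normalized rows within each cell, $B$ is its observable version, and $\gamma$ is a coupling of $r$ with itself. The *cost* of $\mathcal A$ is
$$T(\mathcal A)=\sum_{i,i'}\gamma(i,i')\,d(i,i').$$
All definitions and results below apply equally to columns.

### 3.2 Clustering via the cut norm

**Proposition 3.** *For every $p\in\mathcal T$ and every partition $\mathcal A$ of its rows,*
$$\tfrac12\|p-Ap\|_1\le T(\mathcal A)\le 40L\,\|p-Ap\|_{\infty\to1}+4/N.$$

The cells need not be intervals, so the proposition applies to partitions found without knowledge of the order.

**Algorithm 1 (Cut-Norm Clustering).** Start from the partition into classes, and repeat the following $L^5$ times.

1. With a fresh batch $y$ and the current matrix $B$, use Theorem 9 to find $g\in\{\pm1\}^{n_2}$ with $\|(y-By)g\|_1\ge c\|y-By\|_{\infty\to1}$.
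2. With another fresh batch, compute the scores $\hat P_ig$.
3. For each cell, of class $\sigma$ say, draw an independent uniform $\omega\in[0,1]$. Split the cell according to the value of $\lfloor \hat P_ig/(L^6\sigma)+\omega\rfloor$.

**Proposition 4.** *With high probability, the output $\mathcal C$ of Algorithm 1 satisfies $T(\mathcal C)\le\delta_0$, and every set of rows of class $\sigma$ and length at most $\sigma$ meets at most $L$ cells of $\mathcal C$.*

### 3.3 From clusters to hierarchies

We also need coarser partitions. A small average cost is not enough for these, because a light part of the curve could be merged with a distant heavy part. We therefore require the exceptional rows to have small total cost at every scale.

A *hierarchy of width $\tau\ge1$* is a sequence of partitions $\mathcal A_0,\dots,\mathcal A_L$, each refining the next, and all refining the partition into classes. Its scales are $\tau_0=1$ and $\tau_\ell=\tau L^{2\ell}$ for $\ell\ge1$. The *height* $\ell_\sigma$ of class $\sigma$ is the largest $\ell\ge1$ with $\tau_\ell\sigma\le L^{-4}$, or $0$ if there is none. Note that $\ell_\sigma<L$. We require that the cells of class $\sigma$ do not change above level $\ell_\sigma$. The parent of a cell $I$ is denoted by $I^+$.

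The hierarchy has *error $E$* if the following hold.

- **(H1)** $T(\mathcal A_0)\le2\delta_0$.
- **(H2)** For $0\le\ell\le\ell_\sigma$, every set of rows of class $\sigma$ and length at most $\tau_\ell\sigma$ meets at most $L^2$ cells of $\mathcal A_\ell$.
- **(H3)** There are $e_i\ge0$ with $\sum_ir_ie_i\le E$ such that $d(i,i')\le L^3\tau_\ell\sigma+e_i+e_{i'}$ whenever $i,i'$ have class $\sigma$ and share a cell of $\mathcal A_\ell$, with $1\le\ell\le\ell_\sigma$.

By Proposition 4, the constant sequence $\mathcal C,\dots,\mathcal C$ has width $N$ and error $0$. The next algorithm uses a column hierarchy to build a row hierarchy whose width is roughly the square root.

**Algorithm 2 (Refinement).** The input is a column hierarchy of width $\tau$ and the row partition $\mathcal C$. The output has width $\tau'=L^7\sqrt\tau$, with scales $\tau'_\ell$ and heights $\ell'_\sigma$.

1. Let $s=\lceil L^{11}\tau\rceil$. With a fresh batch, compute by sorting the pseudometric
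$$\hat d(i,i')=\max_{\ell}\ \max_{\mathcal U\subset\tilde{\mathcal A}_\ell,\ |\mathcal U|\le s}\ \sum_{J\in\mathcal U}|\hat P_i(J)-\hat P_{i'}(J)|.$$
2. For each class $\sigma$ and $\ell=1,\dots,\ell'_\sigma$, take as points the rows of the class if $\ell=1$, and the centers of level $\ell-1$ otherwise. While points remain, choose one as a center, draw an exponential radius of mean $10\tau'_\ell\sigma$, and remove the remaining points within that $\hat d$-distance of the center. These points form a cell of level $\ell$, where for $\ell\ge2$ each point brings along its cell of level $\ell-1$.
3. Form level $0$ by intersecting the cells of $\mathcal C$ with those of level $1$. On classes of height $0$, use $\mathcal C$ itself.

**Proposition 5.** *Suppose that $\mathcal C$ satisfies the conclusion of Proposition 4 and the input hierarchy has error $E$. With high probability, the output has error $12E+25\delta_0$.*

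The error grows by only a constant factor, so $O(\log\log N)$ rounds cost a power of $\log N$.

### 3.4 Denoising via thresholding

For a row hierarchy, a column hierarchy and any matrix $X$, telescoping gives
$$B_0X\tilde B_0^\top=\Pi(X)+\sum_{\ell,k=1}^L(B_{\ell-1}-B_\ell)X(\tilde B_{k-1}-\tilde B_k)^\top, \tag{2}$$
where $\Pi(X)=B_LX\tilde B_0^\top+B_0X\tilde B_L^\top-B_LX\tilde B_L^\top$. On a block $I\times J$ with $I\in\mathcal A_{\ell-1}$ and $J\in\tilde{\mathcal A}_{k-1}$, the $(\ell,k)$ term is a multiple of a fixed positive matrix. Let $\beta_X(I,J)$ be the sum of its entries there.

**Algorithm 3 (Main Algorithm).**

1. Run Algorithm 1 on the rows and on the columns, and form the two hierarchies of width $N$.
2. Repeat $\lceil\log_2\log N\rceil$ times: apply Algorithm 2 to each hierarchy to obtain a new one for the other side.
3. Evaluate the right side of (2) at a fresh batch $y$. In each term of the sum, replace by zero the blocks with $|\beta_y(I,J)|\le2\lambda(I,J)$, where
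$$\lambda(I,J)=3\sqrt{L\,y(I^+\times J^+)/m}+3L/m.$$
4. Return the normalized positive part of the result, or the uniform table if that part vanishes.

Write $\Delta f(i,i';j,j')=f_{ij}-f_{i'j}-f_{ij'}+f_{i'j'}$. Call $p$ *$(M,\Lambda)$-regular* if $f=f^0+f^1+f^2$ with nonnegative terms, where $\sum_{i,j}r_i\tilde r_jf^0_{ij}\le1/N$, the matrix $f^1$ has at most $M$ nonzero entries, and
$$|\Delta f^2(i,i';j,j')|\le\nu\big([i,i')\times[j,j')\big)\,(f_{ij}+f_{i'j}+f_{ij'}+f_{i'j'}) \tag{3}$$
for all indices and some nonnegative measure $\nu$ of mass at most $\Lambda$.

**Proposition 6.** *If $p\in\mathcal T$ is $(M,\Lambda)$-regular, then with high probability the output of Algorithm 3 satisfies*
$$\|\hat p-p\|_1\le L^C\Big[\sqrt{n_1/N}+\sqrt{M/N}+(\Lambda/N)^{1/3}\Big].$$

**Proposition 7.** *For each integer $1\le w\le n_2$, every $p\in\mathcal T$ is $(2n_1w,\ CL^2n_2/w)$-regular. Every $p\in\mathcal T_{V_0}$ is $(0,2V_0)$-regular.*

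## 4. Proofs

### 4.1 A structural lemma

A *step* is a function $h:[n_2]\to[0,1]$ that equals $1$ before some index and $0$ after it. Parts (a) and (b) below are classical facts about monotone likelihood ratios. The proof of (d) uses a multiplicative form of the superadditivity behind Variance Sorting in [9].

**Lemma 8.** *Let $p\in\mathcal T$ and $i\le i'$.*

*(a) There are no $j<j'$ with $P_i(j)<P_{i'}(j)$ and $P_i(j')>P_{i'}(j')$.*

*(b) Every step $h$ satisfies $P_ih-P_{i'}h\ge\big(P_ih\wedge(1-P_ih)\big)\,d(i,i')$.*

*(c) $\frac14\big(1\wedge(x_{i'}-x_i)\big)\le d(i,i')\le x_{i'}-x_i$.*

*(d) For each column $j$, the set $\{a:P_a(j)\ge\eta\}$ has length at most $L$.*

*Proof.* Part (a) is immediate from (1).

For (b), write $P=P_i$, $P'=P_{i'}$ and $d=d(i,i')$. Let $u,v\ge0$ be such that $j\le j'$ whenever $u(j)v(j')>0$. Summing (1) gives $Pu\cdot P'v\ge P'u\cdot Pv$. The choice $(u,v)=(h,1-h)$ shows that $Ph\ge P'h$. By (a), some step $h^*$ satisfies $Ph^*-P'h^*=d$, and any two steps are pointwise comparable. If $h\le h^*$, the choice $(h,h^*-h)$ gives
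$$Ph^*\,(Ph-P'h)\ge Ph\cdot d.$$
If $h\ge h^*$, the choice $(h-h^*,1-h)$ gives
$$(1-Ph^*)(Ph-P'h)\ge(1-Ph)\,d.$$
Either inequality implies (b).

The upper bound in (c) is the triangle inequality. For the lower bound, suppose that $d\le1/4$, and take a step with $P_ih=1/2$. By (b), $P_ah$ is nonincreasing in $a$, so it stays in $[1/4,1/2]$ for $i\le a\le i'$. Summing (b) over consecutive rows gives $d\ge P_ih-P_{i'}h\ge(x_{i'}-x_i)/4$.

For (d), let $G_{ab}=\sum_j\sqrt{P_a(j)P_b(j)}$. By the Cauchy–Binet formula, $G$ is totally positive. Its diagonal entries equal one, so $G_{ab'}\le G_{ab}G_{bb'}$ for $a\le b\le b'$. The Cauchy–Schwarz inequality gives $G_{ab}\le\sqrt{1-d(a,b)^2}$. The increments of $x$ are at most one. Hence there are rows $i=i_0<\dots<i_k\le i'$, with $k=\lfloor(x_{i'}-x_i)/2\rfloor$, whose consecutive $x$-values differ by at least one. If $P_i(j)\wedge P_{i'}(j)\ge\eta$, then (c) gives $\eta\le G_{ii'}\le(15/16)^{k/2}$. Therefore $x_{i'}-x_i\le L$. ∎

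### 4.2 Concentration estimates

Let $\varphi$ be independent of a batch $y$, with $|\varphi|\le\mathbf 1_S$. By Bernstein's inequality, with probability at least $1-2e^{-L/2}$,
$$|\langle y-p,\varphi\rangle|\le\sqrt{L\,p(S)/m}+L/m. \tag{4}$$
We use (4) for at most $N^C$ functions, each determined before its batch is examined. Hoeffding's inequality and a union bound over pairs of sign vectors also give $\|y-p\|_{\infty\to1}\le4\delta$ for all batches, with high probability. We work on these events.

For the first batch, (4) gives $|\hat r_i-r_i|\le\sqrt{Lr_i/m}+2L/m$. Since $\hat r_i\ge L/m$, it follows that
$$\hat r_i\asymp r_i+L/m,\qquad |r_i/\hat r_i-1|\lesssim\sigma_i,\qquad \|\hat r-r\|_1+\sum_ir_i\sigma_i\lesssim\delta. \tag{5}$$

The matrices $A$ and $B$ are contractions of $\ell^1$. If the rows of $X$ have $\ell^1$-norms $r_i$, then
$$\|(A-B)X\|_1\le\sum_Ir(I)\sum_{i\in I}\Big|\frac{r_i}{r(I)}-\frac{\hat r_i}{\hat r(I)}\Big|\le2\|\hat r-r\|_1 .$$
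Consequently, for all partitions,
$$\|Ap-Bp\|_1+\|Ap\tilde A^\top-Bp\tilde B^\top\|_1\lesssim\delta. \tag{6}$$

Finally, the tests $g$ of Algorithm 1 and the families $\mathcal U$ of Algorithm 2 satisfy
$$|\hat P_ig-P_ig|\lesssim\sigma_i,\qquad \sum_{J\in\mathcal U}|\hat P_i(J)-P_i(J)|\lesssim\sqrt s\,\sigma_i. \tag{7}$$
The first bound follows from (4) and (5). For the second, apply (4) to every set $\{i\}\times J$ and use the Cauchy–Schwarz inequality, which gives $C(\sqrt s\sigma_i+s\sigma_i^2)$. When $s\sigma_i^2>1$, use instead that $\hat P_i$ has total mass at most $C$.

### 4.3 Proof of Theorem 1

Algorithm 3 runs in polynomial time and uses fewer than $L^6$ batches. For large $C_0$, the failure event in Proposition 6 contributes at most $2/N$ to the risk. Put
$$w^*=(n_2^2N/n_1^3)^{1/5},\qquad\text{so that}\qquad \sqrt{\frac{n_1w^*}N}=\Big(\frac{n_2}{w^*N}\Big)^{1/3}=\Big(\frac{n_1n_2}{N^2}\Big)^{1/5}. \tag{8}$$
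If $w^*\le n_2$, combine Propositions 6 and 7 with $w=\lceil w^*\rceil$. Otherwise, use the fact that every table is $(n_1n_2,0)$-regular. For $\bar{\mathcal T}_{V_0}$, use the better of the pairs $(0,2V_0)$ and $(n_1n_2,0)$. ∎

### 4.4 Proof of Proposition 3

Row $i$ of $p-Ap$ equals $\sum_{i'}\gamma(i,i')(P_i-P_{i'})$, which gives the first inequality. Comparing each $P_ig$ with its mean over the cell also gives
$$\|(p-Ap)g\|_1\le\sum_{i,i'}\gamma(i,i')|P_ig-P_{i'}g|\le2\|(p-Ap)g\|_1. \tag{9}$$

We construct a random test that separates every pair of rows. For each nonempty set $S_k=\{i:\lfloor4x_i\rfloor=k\}$, choose a step $h_k$ that has mean $1/2$ under one of its rows. Then $P_ih_k\in[1/4,3/4]$ for all $i\in S_k$. Let $F_k$ be the set of columns $j$ with $P_i(j)\ge\eta$ for some $i\in S_k$. For $i\in S_k$ and $i'\ge i$, Lemma 8(b) gives
$$(P_i-P_{i'})(h_k\mathbf 1_{F_k})\ge(P_i-P_{i'})h_k-N\eta\ge\tfrac14d(i,i')-1/N.$$

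Choose a residue modulo $5L$ uniformly at random. Let $g=\sum_k\pm h_k\mathbf 1_{F_k}$, where the sum is over that residue class and the signs are independent and uniform. By Lemma 8(d), the sets $F_k$ in the sum are disjoint, so $\|g\|_\infty\le1$. Since $\mathbb E|\sum_k\pm a_k|\ge\max_k|a_k|$,
$$\mathbb E|P_ig-P_{i'}g|\ge\frac1{5L}\Big(\frac{d(i,i')}4-\frac1N\Big)\qquad\text{for all } i,i'.$$
Summing against $\gamma$ and using (9) proves the second inequality. ∎

### 4.5 Proof of Proposition 4

*An entropy potential.* Let $i$ have law $r$, let $I$ be its cell in $\mathcal A$, and let $i'$ be a conditionally independent copy of $i$ given $I$. Then $(i,i')$ has law $\gamma$. Let $\rho$ range over the numbers $2^{-k}$ with $0\le k\le\lceil\log_2N\rceil$. For $u\in[0,1]$, put $U_{\rho,u}=\lfloor2x_i/\rho+u\rfloor$, and define
$$\Phi(\mathcal A)=\sum_\rho\rho\int_0^1\mathsf H(U_{\rho,u}\mid I)\,du,$$
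where $\mathsf H$ is Shannon entropy.

For a distribution $(q_a)$ on at most $N$ points, separating the cases $q_a<\eta$, $\eta\le q_a\le1/2$ and $q_a>1/2$ shows that
$$\sum_aq_a(1-q_a)\le\mathsf H(q)\lesssim L\Big(\sum_aq_a(1-q_a)+\frac1N\Big).$$
The sum on the left is the probability that two independent draws differ. For uniform $u$, the rows $i,i'$ receive different values of $U_{\rho,u}$ with probability $1\wedge(2|x_i-x_{i'}|/\rho)$. Lemma 8(c) therefore gives
$$T(\mathcal A)\le\Phi(\mathcal A)\lesssim L^2\big(T(\mathcal A)+1/N\big). \tag{10}$$

*Decrease in one round.* Fix the outcome of a round that refines $\mathcal A$ to $\mathcal A'$ using the test $g$. Expectations below are over the random rows only. Put $z_i=P_ig$. By Section 4.2, the matrices $y-By$ and $p-Ap$ differ by at most $C\delta$ in the norm $\|\cdot\|_{\infty\to1}$. By (9) and Proposition 3,
$$\mathbb E|z_i-z_{i'}|\ge cT(\mathcal A)/L-C\delta. \tag{11}$$
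Let $\zeta_i$ be the left endpoint of the bin containing the score $\hat P_ig$. It is constant on the cells of $\mathcal A'$. By (5) and (7), $\mathbb E|\zeta_i-z_i|\lesssim L^6\delta$.

Fix $\rho$ and $u$, and write $U=U_{\rho,u}$. Let $i''$ be a conditionally independent copy of $i$ given $(I,U)$. By data processing, passing from $\mathcal A$ to $\mathcal A'$ lowers the conditional entropy of $U$ by at least
$$\mathsf I(U;\zeta_i\mid I)\ge\mathsf I(\zeta_{i''};\zeta_i\mid I),$$
where $\mathsf I$ is mutual information. The right side is the average over $I$ of the Kullback–Leibler divergence of the law of $(\zeta_i,\zeta_{i''})$ from that of $(\zeta_i,\zeta_{i'})$.

For $0\le\psi\le1$, the variational formula for the divergence gives
$$\mathrm{KL}(Q''\,\|\,Q')\ge-Q''\psi-\log Q'e^{-\psi}\ge\tfrac12Q'\psi-Q''\psi .$$
We apply it with $\psi_\rho(a,b)=1\wedge(|a-b|/\rho-1)_+$. Since $|z_i-z_{i''}|\le2|x_i-x_{i''}|\le\rho$, we have $\rho\,\mathbb E\psi_\rho(\zeta_i,\zeta_{i''})\lesssim L^6\delta$. On the other hand, $\sum_\rho\rho\,\psi_\rho(a,b)\ge(2\wedge|a-b|)-1/N$, and $|z_i-z_{i'}|\le2$. Summing over $\rho$ and using (10) and (11), we obtain
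$$\Phi(\mathcal A)-\Phi(\mathcal A')\ge\tfrac12\mathbb E|z_i-z_{i'}|-CL^7\delta\ge c\,\Phi(\mathcal A)/L^3-CL^7\delta.$$
Initially $\Phi\le L$. After $L^5$ rounds, $T\le\Phi\le Le^{-cL^2}+CL^{10}\delta\le\delta_0$.

*Number of cells.* It suffices to consider the sets $Z$ that consist of all rows of one class $\sigma$ between two given rows and have length at most $\sigma$. There are at most $n_1^2$ of them.

As long as (7) holds, the scores of $Z$ lie in an interval of length $C\sigma$. In each round, each current piece of $Z$ is therefore cut into at most two parts. Since the cells use independent shifts, each cut has conditional probability at most $C/L^6\le1/(20L^5)$. For the number of pieces to exceed $L$, there must be $L$ cuts among the first $L^6$ such trials. This has probability at most
$$\binom{L^6}{L}(20L^5)^{-L}\le(e/20)^L .$$
A union bound over $Z$ completes the proof. ∎

### 4.6 Proof of Proposition 5

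In any hierarchy of width $\tau$, we have $\tau_{\ell+1}\le L^2\tau\cdot\tau_\ell$, and hence $\tau_{\ell_\sigma}\sigma>L^{-6}/\tau$. Summing (H2) over the classes shows that
$$\text{a set of length at most } L\text{ meets at most } 2L^{10}\tau\text{ cells of the top level.} \tag{12}$$

Let $d_s$ be defined as $\hat d$ is, with $P_i$ in place of $\hat P_i$. Then $d_s\le2d$. By (7), $|\hat d-d_s|\le\tau'\sigma$ within class $\sigma$. The main task is to find $e'_i\ge0$ such that
$$d(i,i')\le L\,d_s(i,i')+e'_i+e'_{i'}\ \text{ for all } i,i',\qquad \sum_ir_ie'_i\le12E+25\delta_0. \tag{13}$$

*Moving the exceptional columns.* Let $e_j$ be the weights in (H3) for the input. In class $\sigma$ we consider only levels $0,\dots,\ell_\sigma$, and we regard cells at different levels as distinct.

In each cell $J$ of level $0$, choose $j_J\in J$ to minimize $\sum_{j\in J}\tilde r_j\big(\tilde d(j,j_J)+e_{j_J}\big)$. A minimum is at most the $\tilde r$-weighted average, so these minima sum to at most $2\delta_0+E$. For a higher cell $J$, let $j_J$ be a representative of least weight $e$ among those of its children. Write $e_J=e_{j_J}$.

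Call a cell $J$ of level $\ell$ *sound* if $\ell=\ell_\sigma$ or $e_J\le L^3\tau_{\ell+1}\sigma$. The parent of a sound cell is sound. For a column $j$, let $J^0$ be its cell of level $0$, let $J^*$ be its lowest sound cell, and put $\phi(j)=j_{J^*}$. If $J^*$ has level $\ell\ge1$, then $e_{J^0}>L^3\tau_\ell\sigma$ and $e_{J^*}\le e_{J^0}$. In that case (H3) gives $\tilde d(j_{J^0},j_{J^*})\le3e_{J^0}$.

Define $P^\phi_i(j)=\tilde r_jf_{i,\phi(j)}$. Then
$$\sum_ir_i\|P_i^\phi-P_i\|_1=2\sum_j\tilde r_j\,\tilde d(j,\phi(j))\le6(E+2\delta_0).$$
Hence $e'_i=2\|P^\phi_i-P_i\|_1+\eta/r_i$ satisfies the second part of (13).

*A test made of few cells.* Fix $i<i'$. Let $\Omega$ be the smallest interval of columns that contains every $j$ with $f_{ij}>f_{i'j}$ and $\tilde P_j(i)\ge\eta$. It may be empty. By Lemma 8(a), $f_{ij}\ge f_{i'j}$ on $\Omega$. By the column version of Lemma 8(d), $\Omega$ has length at most $L$.

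Put $W=\phi^{-1}(\Omega)$. The vector $P_i^\phi-P_{i'}^\phi$ is nonnegative on $W$, and its $j$-th entry is at most $\tilde r_j\eta/r_i$ outside $W$. Since $d(i,i')$ is the mass of the positive part of $P_i-P_{i'}$, it follows that
$$d(i,i')\le P_i(W)-P_{i'}(W)+e'_i+e'_{i'}. \tag{14}$$
Let $\chi_J=\mathbf 1\{j_J\in\Omega\}$. Telescoping along the sound cells that contain a given column yields
$$\mathbf 1_W=\sum_{J\text{ at level }\ell_\sigma}\chi_J\mathbf 1_J+\sum_{J\text{ sound, below level }\ell_\sigma}(\chi_J-\chi_{J^+})\mathbf 1_J,$$
where both sums run over all classes. By (12), the first sum has at most $2L^{10}\tau$ nonzero terms.

Consider a nonzero term of level $\ell$ in the second sum. An endpoint of $\Omega$ lies between $j_J$ and $j_{J^+}$. Soundness and (H3) give $\tilde d(j_J,j_{J^+})\le3L^3\tau_{\ell+1}\sigma<1/4$. By Lemma 8(c), $j_J$ is within $\tilde x$-distance $12L^3\tau_{\ell+1}\sigma$ of that endpoint. By (H2), there are at most $CL^8\tau$ such cells at level $\ell$, counting all classes.

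Thus each of at most $L$ levels contributes at most $s$ cells, with coefficients $\pm1$. So $P_i(W)-P_{i'}(W)\le L\,d_s(i,i')$, and (13) follows from (14).

*Verifying (H1)–(H3).* With high probability, all radii at level $\ell$ in class $\sigma$ are at most $L\tau'_\ell\sigma$. By induction, every row is then within $\hat d$-distance $2L\tau'_\ell\sigma$ of its center at level $\ell$. Two rows in the same cell thus have $d_s\le5L\tau'_\ell\sigma$, and (13) gives (H3).

For (H2) with $\ell\ge1$, let $Z$ have class $\sigma$ and length at most $\tau'_\ell\sigma$. Its $\hat d$-diameter is at most $3\tau'_\ell\sigma$. The points that represent its rows in the carving of level $\ell$ form a set $Z'$ of $\hat d$-diameter at most $5\tau'_\ell\sigma$. The exponential law is memoryless. So, given that a ball reaches a remaining point of $Z'$, it contains all of $Z'$ with probability at least $e^{-1/2}>1/2$. Hence $Z$ meets more than $L$ cells with probability at most $2^{-L}$. As in Section 4.5, a union bound over $n_1^2$ sets per level suffices.

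At level $0$, a set of length at most $\sigma$ meets at most $L$ cells of $\mathcal C$ and at most $L$ cells of level $1$. This gives the bound $L^2$.

Finally, level $0$ refines $\mathcal C$. Compare two rows of a level-$0$ cell with an independent row from their common cell of $\mathcal C$. The triangle inequality then shows that the cost of level $0$ is at most $2T(\mathcal C)$, which is (H1). ∎

### 4.7 Proof of Proposition 6

By Propositions 4 and 5, after $t$ rounds both hierarchies have width $L^{14}(N/L^{14})^{2^{-t}}$ and error at most $3\cdot12^t\delta_0$. The final hierarchies therefore have width at most $L^{15}$ and error $E\le L^4\delta_0$. By (H1), Proposition 3 and (6),
$$\|p-B_0p\tilde B_0^\top\|_1\lesssim\delta_0 .$$
Step 4 of Algorithm 3 at most doubles the error. It remains to compare the result of step 3 with the right side of (2) at $X=p$.

*The coarse term.* We have
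$$\|B_L(y-p)\|_1=\sum_{I\in\mathcal A_L}\sum_j\big|(y-p)(I\times\{j\})\big|.$$
By Lemma 8(d) and (12), at most $L^Cn_2$ of the sets $I\times\{j\}$ contain an entry with $P_i(j)\ge\eta$. By (4) and the Cauchy–Schwarz inequality, they contribute at most $L^C\delta$. The union of the other sets has $p$-mass at most $1/N$, so by (4) it contributes at most $C\delta$. The same holds for columns, and therefore $\|\Pi(y-p)\|_1\le L^C\delta$.

*The thresholded terms.* Fix $\ell$ and $k$. The coefficient $\beta_X(I,J)$ is the inner product of $X$ with
$$\Big(\mathbf 1_I-\frac{\hat r(I)}{\hat r(I^+)}\mathbf 1_{I^+}\Big)\otimes\Big(\mathbf 1_J-\frac{\hat{\tilde r}(J)}{\hat{\tilde r}(J^+)}\mathbf 1_{J^+}\Big).$$
It vanishes unless the class of $I$ has height at least $\ell$ and the class of $J$ has height at least $k$. We restrict attention to these classes. By (4),
$$|\beta_y-\beta_p|\le\lambda\lesssim\sqrt{L\,p(I^+\times J^+)/m}+L/m.$$
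Thresholding at $2\lambda$ therefore has $\ell^1$-error at most $3(|\beta_p|\wedge\lambda)$ on each block.

By (6), at a total cost of $C\delta$ we may replace $\beta_p$ by its version with the true margins,
$$\beta^*(I,J)=\sum_{i\in I,\ i'\in I^+}\ \sum_{j\in J,\ j'\in J^+}\gamma(i,i')\,\tilde\gamma(j,j')\,\Delta f(i,i';j,j'). \tag{15}$$
Here $\gamma$ and $\tilde\gamma$ are the couplings of $\mathcal A_\ell$ and $\tilde{\mathcal A}_k$.

Call a row $i$ of class $\sigma$ *good* if $e_i\le L^3\tau_\ell\sigma$, and define good columns in the same way at level $k$. If $i,i'$ share a cell of $\mathcal A_\ell$ and one of them is not good, then (H3) gives $d(i,i')\le2(e_i+e_{i'})$. Moreover,
$$\sum_{j,j'}\tilde\gamma(j,j')\,|\Delta f(i,i';j,j')|\le4d(i,i').$$
So deleting from (15) all terms that involve a row or column that is not good costs at most $32E$ in total.

The good rows of a cell of $\mathcal A_\ell$ have $d$-diameter at most $3L^3\tau_\ell\sigma<1/4$. By Lemma 8(c), they have length at most $12L^3\tau_\ell\sigma$. Property (H2) now has two consequences, which also hold for columns.

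- The good rows of a cell meet at most $L^C$ of its children.
- For each index $a$, at most $L^C$ cells contain good rows $i,i'$ with $a\in[i,i')$.

For a parent block $K=I^+\times J^+$, let $D(K)$ be the sum of $\gamma\tilde\gamma|\Delta f|$ over good $i,i'\in I^+$ and good $j,j'\in J^+$. We have $D(K)\le4p(K)$, so $D(K)\wedge(L/m)\le2\sqrt{Lp(K)/m}$. By the first consequence, the error of the $(\ell,k)$ term is at most
$$L^C\Big[\delta+\sum_K\Big(D(K)\wedge\sqrt{p(K)/m}\Big)\Big].$$

Bound $D$ by $D^0+D^1+D^2$, according to the decomposition of $f$. First, $\sum_KD^0(K)\le4/N$. Second, $D^1$ is nonzero on at most $M$ blocks, which contribute at most $\sqrt{M/m}$ by the Cauchy–Schwarz inequality.

Third, (3) gives $D^2(K)\le4p(K)\nu_K$, where $\nu_K$ is the $\nu$-mass of the rectangle spanned by the extreme good rows and columns of $K$. By the second consequence, $\sum_K\nu_K\le L^C\Lambda$. Using $a\wedge b\le a^{1/3}b^{2/3}$ and Hölder's inequality, we get
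$$\sum_K\Big(D^2(K)\wedge\sqrt{\frac{p(K)}m}\Big)\le\sum_K\Big(\frac{4\nu_K}m\Big)^{1/3}p(K)^{2/3}\le L^C\Big(\frac\Lambda m\Big)^{1/3}.$$
Summing over the $L^2$ pairs $(\ell,k)$ and recalling that $m\asymp N/L^6$ completes the proof. ∎

### 4.8 Proof of Proposition 7

*A bound for one rectangle.* Let $R$ be a product of two intervals on which $p$ is positive. Put $\theta=\log f$ on $R$, and let $\mu_{ab}=\Delta\theta(a,a+1;b,b+1)\ge0$ for each adjacent $2\times2$ block of $R$.

Define a measure $\alpha$ on the gaps between consecutive rows as follows. On a gap $a$ inside $R$, it equals $\max_j|\theta_{a+1,j}-\theta_{aj}|$, the maximum being over the columns of $R$. It equals $1$ on each of the at most two gaps that separate the rows of $R$ from other rows, and it vanishes elsewhere. Define $\tilde\alpha$ in the same way for columns. We claim that $g=f\mathbf 1_R$ satisfies (3) with $\nu=\alpha\otimes\tilde\alpha+\mu$.

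By symmetry, assume that $g_{ij}>0$ is the largest of the four values. Then
$$\Delta g=\frac{(g_{ij}-g_{i'j})(g_{ij}-g_{ij'})}{g_{ij}}+\Big(g_{i'j'}-\frac{g_{i'j}\,g_{ij'}}{g_{ij}}\Big).$$
Since $1-e^{-u}\le u$, the first term is at most $g_{ij}\,\alpha([i,i'))\,\tilde\alpha([j,j'))$. The second term vanishes if one of the four entries lies outside $R$. Otherwise it is the difference of two numbers, both at most $g_{ij}$, whose logarithms differ by $\mu([i,i')\times[j,j'))$. This proves the claim.

*The class $\mathcal T_{V_0}$.* Take $R$ to be the whole table, so that $\mu$ has mass at most $V_0$. The function
$$j\mapsto\theta_{a+1,j}-\theta_{aj}=\log\frac{P_{a+1}(j)}{P_a(j)}$$
has oscillation $\sum_b\mu_{ab}$, and it takes both a nonnegative and a nonpositive value. Thus $\alpha$ has mass at most $V_0$, and so has $\tilde\alpha$. We may take $f^2=f$, for which $\nu$ has mass at most $V_0^2+V_0\le2V_0$.

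*Rectangles between heavy entries.* Now let $p\in\mathcal T$ be arbitrary, and call an entry *heavy* if $p_{ij}\ge\eta$. Suppose that $(i_1,j_2)$ and $(i_2,j_1)$ are heavy, with $i_1\le i_2$ and $j_1\le j_2$. We show that $p$ is positive on every rectangle $R\subset[i_1,i_2]\times[j_1,j_2]$, and that the associated $\nu$ has mass at most $CL^2$.

Fix $i\in[i_1,i_2]$, and choose $j_0$ with $P_i(j_0)\ge1/n_2\ge\eta$. The matrix $(P_i(j))$ is totally positive and its entries are at most one. If $j_0\ge j_1$, this gives $P_i(j_1)\ge P_i(j_0)P_{i_2}(j_1)\ge\eta^2$. If $j_0<j_1$, it gives $P_i(j_2)\ge P_{i_1}(j_2)P_i(j_0)\ge\eta^2$, and the previous argument with $j_2$ in place of $j_0$ applies. In both cases $P_i(j_1)\ge\eta^3$.

By symmetry, $\tilde P_j(i_1)\ge\eta^3$ for $j\in[j_1,j_2]$. Positivity follows from $p_{i_1j_1}p_{ij}\ge p_{i_1j}p_{ij_1}>0$. The total mass of $\mu$ on $[i_1,i_2]\times[j_1,j_2]$ is
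$$\log\frac{p_{i_1j_1}\,p_{i_2j_2}}{p_{i_1j_2}\,p_{i_2j_1}}\le2\log\frac1\eta .$$

To bound $\alpha$, write
$$\frac1{P_i(j_1)}=\Big(\sum_{j\le j_1}\frac{p_{ij}}{p_{ij_1}}-\frac12\Big)+\Big(\sum_{j>j_1}\frac{p_{ij}}{p_{ij_1}}+\frac12\Big).$$
By (1), the first bracket is nonincreasing in $i$ and the second is nondecreasing. Both lie in $[1/2,\eta^{-3}]$. The total variation of $\log(u_i+v_i)$ is at most the sum of those of $\log u_i$ and $\log v_i$. Hence $i\mapsto\theta_{ij_1}$ has total variation at most $CL$. Since
$$|\theta_{a+1,j}-\theta_{aj}|\le|\theta_{a+1,j_1}-\theta_{aj_1}|+\sum_b\mu_{ab},$$
the measure $\alpha$ has mass at most $CL$. The same holds for $\tilde\alpha$, so $\nu$ has mass at most $CL^2$.

*Subdivision.* Divide the columns into $\lceil n_2/w\rceil$ consecutive strips $[a_k,b_k]$ of at most $w$ columns each. Let $u_k$ be the last row with a heavy entry in a column $j\le a_k$, or $0$ if there is none. Let $v_k$ be the first row with a heavy entry in a column $j\ge b_k$, or $n_1+1$ if there is none. Both sequences are nondecreasing. The rectangle $R_k=[v_k,u_k]\times[a_k,b_k]$ is either empty or of the type just treated.

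A heavy entry of strip $k$ outside $R_k$ lies in a row of $(u_k,u_{k+1}]$ or of $[v_{k-1},v_k)$. Here $v_0=1$, and $u_{k+1}=n_1$ for the last strip. The intervals in each of these two families are disjoint, so there are at most $2n_1w$ such entries.

Let $f^2$ be the restriction of $f$ to $\bigcup_kR_k$. Let $f^1$ be its restriction to the remaining heavy entries, and let $f^0$ be the rest. Then $f^0$ carries mass at most $n_1n_2\eta\le1/N$. Summing the measures $\nu$ of the rectangles proves (3) with $\Lambda\le CL^2n_2/w$. ∎

### 4.9 Proof of Theorem 2

We adapt the perturbation in [9, Theorem 2] and repeat it in disjoint diagonal blocks. Splitting rows or columns into proportional copies preserves (1), positivity, $V(\log p)$ and the estimation problem. We may therefore work with smaller tables.

Let $v\in[0,1]$, and let $k,a,b$ be positive integers with $ka\le n_1$, $kb\le n_2$ and $M=kab\ge2$. Let $q$ be the block-diagonal table with $k$ equal $a\times b$ blocks, each proportional to $\exp(vij/(2ab))$. Its nonzero entries lie between $1/(2M)$ and $2/M$.

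Form $\lfloor M/2\rfloor$ disjoint pairs of these entries. In each pair, add $\xi/M$ to one entry and subtract it from the other, in either order. This gives a hypercube of tables. We take
$$\xi=c\Big(\frac v{ab}\wedge\sqrt{\frac MN}\Big),\qquad c\le\frac1{32}.$$
The perturbation changes the logarithm of each nonzero entry by at most $4\xi$. Within a block, all adjacent mixed differences of the logarithm therefore lie in $[0,v/(ab)]$. So all these tables are totally positive, and for $k=1$ they satisfy $V(\log p)\le v$.

The $\ell^1$-distance between two of the tables is $4\xi/M$ times their Hamming distance. Neighbors have $\chi^2$-divergence at most $C\xi^2/M\le Cc^2/N$. For small $c$, Theorem 10 gives a minimax risk $\gtrsim\xi$. We make three choices of the parameters.

1. Take $k=b=1$, $a=n_1$ and $v=0$. A single column has no mixed differences, so we may use $\xi=c\sqrt{n_1/N}$ instead. This gives the first term of both rates.
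2. Let $w^*$ be as in (8). If $w^*<1$, the first term of $\Psi$ dominates. Otherwise take $v=1$, $b=\lfloor w^*\wedge n_2\rfloor$, $k=\lfloor n_2/b\rfloor$ and $a=\lfloor n_1/k\rfloor$. Then $M\asymp n_1b$. Since $b\le w^*$, we have $1/(ab)\asymp n_2/(n_1b^2)\ge\sqrt{n_1b/N}$. Hence $\xi\asymp\sqrt{n_1b/N}$, which is of the order of the second term of $\Psi$.
3. If $V_0^2N<1$, the first term of $\Psi_{V_0}$ dominates. Otherwise take $k=1$, $v=V_0$ and $ab\asymp(V_0^2N)^{1/3}\wedge n_1n_2$. Then $\xi\asymp\sqrt{ab/N}$, which is of the order of the second term of $\Psi_{V_0}$. ∎

## Appendix A. Existing results

**Theorem 9** (Alon and Naor [1]). *There is a deterministic polynomial-time algorithm that, given a matrix $X$, finds sign vectors $u,g$ with $u^\top Xg\ge c\|X\|_{\infty\to1}$, where $c>0$ is universal.*

**Theorem 10** (Assouad's lemma; see [21, Theorem 2.12]). *Let $(p^\omega)_{\omega\in\{\pm1\}^K}$ be tables such that $\|p^\omega-p^{\omega'}\|_1$ equals $\kappa$ times the Hamming distance of $\omega$ and $\omega'$. Suppose that the laws of the sample under any two neighbors are within total variation distance $1/2$. Then every estimator $\hat q$ satisfies $\max_\omega\mathbb E_\omega\|\hat q-p^\omega\|_1\ge\kappa K/8$.*
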